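\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\reals}{\mathbb{R}}
\renewcommand{\a}{\alpha}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\epsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bd}{\begin{description}}
\newcommand{\ed}{\end{description}}

\begin{document}

\title{Surrogate Regret Bounds for Arbitrary Classes of Classifiers,
up to an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish surrogate regret bounds for classification with
label-dependent costs in which the benchmark is the best member of an
arbitrary class $\sH$ of classifiers. The bounds hold for all distributions
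and contain no approximation error or minimizability gap. Under a mild
smoothness condition on the loss, we construct one bounded convex class of
pairs of decision functions in which surrogate regret $r$ yields a
randomized classifier from $\sH$ with regret
$O(\sqrt r\,(\log\log(1/r))^{5/2})$. The constant does not depend on $\sH$.
For losses with positive curvature, such as the logistic loss, we show that
a single decision function is in general not enough even for consistency,
and that no bounded convex class, with any number of decision functions,
avoids a factor $\sqrt{\log\log(1/r)}$ for all $\sH$. We also give a bound
with a sharp constant when the class may depend on $r$, and work out the
case of uneven margin losses.
\end{abstract}

\section{Introduction}

In binary classification with label-dependent costs, a false positive costs
$\a\in(0,1)$, a false negative costs $1-\a$, and a classifier is judged by
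its expected cost $R_\a$. The classifier is usually obtained from a
real-valued decision function $f$, which is fitted by minimizing a surrogate
risk $R_L(f)=E[L(Y,f(X))]$.

Building on \citet{bartlett06} and \citet{steinwart07},
\citet[Theorem 1]{scott10} associates with each loss $L$ a convex function
$\psi_{L,\a}$ such that
\begin{equation}\label{eqn:scott}
\psi_{L,\a}\bigl(R_\a(\sign f)-R_\a^*\bigr)\le R_L(f)-R_L^*
\end{equation}
for every $f$ and every distribution; see also \citet{scott12}. He shows
that $\psi_{L,\a}$ is invertible exactly when $L$ is $\a$-classification
calibrated. For the logistic, exponential and squared error losses,
surrogate regret $r$ then gives regret $O(\sqrt r)$, and this order cannot
be improved \citep{frongillo21,mao24}. Both optimal risks in
(\ref{eqn:scott}) are infima over all measurable functions. If the
classifier must come from a class $\sH$ that excludes the Bayes classifier,
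the bound does not tell us whether we approach the best member of $\sH$.

In this paper we obtain such a guarantee for every $\sH$. The loss is given,
and we look for a class $\sF$ of decision functions, together with a rule
for rounding its members to $\sH$, such that small $L$-regret within $\sF$
implies small cost-sensitive regret within $\sH$. Neither may depend on the
distribution. We want $\sF$ to be convex, since a convex problem is the
usual reason for using a surrogate. Our main result, Theorem \ref{thm:main},
provides a bounded convex class of pairs of decision functions with
guarantee $O(\sqrt r\,(\log\log(1/r))^{5/2})$. Theorems \ref{thm:one} and
\ref{thm:lil} show that pairs cannot be replaced by single functions, and
that an iterated logarithm must appear. Its exponent, which lies between
$1/2$ and $5/2$, is left open.

The closest general results are the $\sH$-consistency bounds of
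\citet{awasthi22}. These keep the sign rule and allow general classes of
decision functions, but add a minimizability gap to each regret. As
\citet{mao24} explain, the resulting guarantee need not vanish with the
surrogate regret. Linear models show that this is unavoidable when $\sF$ and
the sign rule are prescribed \citep{bendavid12}. We remove the gaps by
constructing $\sF$ and the rounding rule from $\sH$.

\citet{kitagawa21} study consistency relative to $\sH$ when $\sF$ consists
of the bounded functions whose signs lie in $\sH$. They find that only hinge
losses are consistent in general. That class is typically not convex, and
they identify convex subclasses that work for monotone classification.
Monotone classes are also special in isotonic regression, where one solution
is optimal for many losses at once \citep{jordan20}. We assume no structure
on $\sH$, and our main interest is in strictly convex losses. \citet{cao25}
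obtain linear bounds for unrestricted classes by designing smooth losses
that are not strictly convex. Here the loss is not modified.

Several of our tools are borrowed. Scaled convex hulls of classifiers are
standard in boosting \citep{lugosi04}, and randomized rounding in agnostic
learning \citep{kalai08}. We build a strongly convex function as an infimum
over martingales, in the manner of \citet{pisier75}. Lemma \ref{lem:mart}
uses the stopping times of \citet{lepingle76} and a supermartingale of
\citet{bercu08}, and its iterated logarithm is the one found by
\citet{taylor72} in the variation of Brownian motion.

Section \ref{sec:bnd} states the upper bounds and reduces the main one to
the existence of a potential, which is constructed in Section \ref{sec:pot}.
Section \ref{sec:low} proves the lower bounds. Section \ref{sec:uml} treats
uneven margin losses and Section \ref{sec:disc} discusses what remains open.
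Four supporting lemmas are proved in the appendix.

\section{Regret Bounds Relative to a Class}
\label{sec:bnd}

Let $P$ be the law of $(X,Y)$ on $\sX\times\{-1,1\}$, where points of $\sX$
are measurable, and let $\eta(x)=P(Y=1|X=x)$. We identify a classifier with
the measurable set $A$ on which it predicts $1$. With
$\xi(y)=1_{\{y=1\}}-\a$,
$$
R_\a(A)=(1-\a)P(Y=1)-E[\xi(Y)1_A(X)].
$$
Let $\sH$ be a nonempty class of classifiers, and let $\co\sH$ be the set of
finite convex combinations of their indicators. An element $q\in\co\sH$
describes a random draw from $\sH$. Its expected regret relative to $\sH$ is
$$
\Delta_\a(q):=\sup_{A\in\sH}E[\xi(Y)(1_A(X)-q(X))]\in[0,1].
$$

A loss is given by measurable partial losses $L_y=L(y,\cdot)\ge0$. Put
$C_L(\eta,t)=\eta L_1(t)+(1-\eta)L_{-1}(t)$ and
$C_L^*(\eta)=\inf_tC_L(\eta,t)$. The loss is $\a$-classification calibrated
($\a$-CC) if $\inf_{t:t(\eta-\a)\le0}C_L(\eta,t)>C_L^*(\eta)$ whenever
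$\eta\ne\a$. We will use
$$
D(t):=L_{-1}(t)-L_1(t),\qquad G(t):=C_L(\a,t)-C_L^*(\a)\ge0.
$$
Call $L$ {\em regular} if it is $\a$-CC and its partial losses have
continuous, positive second derivatives. By \citet[Theorem 4]{scott10}, a
regular loss has $L_1'(0)<0<L_{-1}'(0)$ and $G'(0)=0$. Thus $G'(t)\ne0$ for
$t\ne0$.

A {\em vector decision function} is a finite or countable list $f=(f_i)$ of
measurable functions $\sX\to\reals$. Its risk is
$R_L(f)=\sum_i\pi_iR_L(f_i)$, for fixed positive weights $\pi_i$ that sum to
one. This is the ordinary $L$-risk after an independent random index has
been appended to the features. A {\em pair} has two components of weight
$\frac12$. A nonempty class $\sF$ is {\em bounded} if all components of its
members have a common bound. Write
$\Delta_L(f):=R_L(f)-\inf_{f'\in\sF}R_L(f')$.

\begin{defn}
The {\em regret modulus} of $\sF$ relative to $\sH$ is
$$
\theta_\sF(r):=\sup_{f\in\sF}\ \inf_{q\in\co\sH}\
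\sup_{P:\,\Delta_L(f)\le r}\Delta_\a(q),\qquad r>0,
$$
where an empty supremum is zero.
\end{defn}

Thus $q$ may depend on $f$ and on the tolerance $r$, but not on $P$. When
$\sH$ and $\sF$ are unrestricted and $L$ is $\a$-CC, (\ref{eqn:scott}) gives
$\theta_\sF\le\psi_{L,\a}^{-1}$.

\subsection{A class for each tolerance}

We begin with an elementary bound that applies to every loss.

\begin{thm}\label{thm:hull}
Let $L$ and $\sH$ be arbitrary. Given $t_-,t_+$ with $a=D(t_-)<b=D(t_+)$,
put $g=\max(G(t_-),G(t_+))$. Let $\sF$ consist of the decision functions $f$
with $D\circ f=a+(b-a)q_f$ for some $q_f\in\co\sH$.
\bd
\item[1.] For all $f\in\sF$ and all $P$,
$\ \Delta_\a(q_f)\le(\Delta_L(f)+g)/(b-a)$.
\item[2.] If $L$ is $\a$-CC, then $t_\pm$ can be chosen to make $g/(b-a)$
arbitrarily small.
\item[3.] Suppose $G(0)=0$, $G(t_-)=G(t_+)$, and $t_\pm$ minimizes
$C_L(\a\pm e_\pm,\cdot)$, where $e_\pm>0$. Let $\eps=e_+e_-/(e_++e_-)$ and
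$r=\eps(b-a)-g$, so that part 1 gives $\Delta_\a(q_f)\le\eps$ when
$\Delta_L(f)\le r$. If $\sH$ has infinite VC dimension, every class $\sF'$
containing the zero function has $\theta_{\sF'}(r')\ge\eps$ for all $r'>r$.
\ed
\end{thm}

\begin{proof}
We have $L(y,t)=C_L^*(\a)+G(t)-\xi(y)D(t)$. For $A\in\sH$, the function
$f_A$ equal to $t_+$ on $A$ and $t_-$ elsewhere belongs to $\sF$, and
$$
\Delta_L(f)\ge R_L(f)-R_L(f_A)\ge(b-a)E[\xi(1_A-q_f)]-g.
$$
This proves 1.

For 2, take $0<e<\min(\a,1-\a)$. The number
$$
2C_L^*(\a)-C_L^*(\a+e)-C_L^*(\a-e)
=\sup_{t_\pm}\bigl[e(D(t_+)-D(t_-))-G(t_+)-G(t_-)\bigr]
$$
is positive. Otherwise a minimizing sequence for $C_L(\a,\cdot)$ would be
minimizing for both $C_L(\a\pm e,\cdot)$, which contradicts calibration.
Hence some $t_\pm$ satisfy $g<e(b-a)$.

For 3, let $p=e_-/(e_++e_-)$ and let $X$ be uniform on $n$ shattered points.
Set $\eta=\a+e_+$ on $\lfloor pn\rfloor$ of them and $\eta=\a-e_-$ on the
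others. As $n\to\infty$, the $L$-regret of the zero function relative to all
functions tends to $pe_+b-(1-p)e_-a-g=r$, and $\sup_AE[\xi1_A]\to\eps$. The
average of $E[\xi q]$ over the choice of the $\lfloor pn\rfloor$ points
tends to zero uniformly in $q$.
\end{proof}

The constraint defining $\sF$ is convex in $D\circ f$. For a regular loss,
taking $t_\pm=\pm\sqrt{2r/G''(0)}$ gives
\begin{equation}\label{eqn:half}
\theta_\sF(r)\le(1+o(1))\frac{\sqrt{2G''(0)r}}{2D'(0)},
\end{equation}
which is asymptotically half of $\psi_{L,\a}^{-1}(r)$. However, the class
changes with $r$. A class that does not change is obtained by giving $f$ one
component for each of countably many choices of $t_\pm$. By part 2, this
yields $\theta_\sF(r)\to0$ for every $\a$-CC loss and every $\sH$. For a
regular loss, the choices $t_\pm=\pm2^{-i}$ and $\pi_i\propto i^{-2}$ give
the order $\sqrt r\log(1/r)$. We next show that two components are enough,
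and that most of the logarithm can be removed.

\subsection{One convex class for all tolerances}

\begin{thm}\label{thm:main}
Suppose there are $t_1,t_2\in\reals$ near which the partial losses are twice
continuously differentiable, and for which the two vectors
$(L_1'(t_i),L_{-1}'(t_i))$ are linearly independent. There is a constant
$C$, depending only on $L$ and $\a$, such that every $\sH$ admits a bounded
convex class $\sF$ of pairs with
$$
\theta_\sF(r)\le C\sqrt r\,\bigl(\log\log(1/r)\bigr)^{5/2},
\qquad 0<r\le\tfrac1{64}.
$$
\end{thm}

Every regular loss satisfies the hypothesis with $t_1=0$ and $t_2\ne0$,
because the determinant of the two vectors is then a nonzero multiple of
$G'(t_2)$. The proof rests on the following lemma, which is proved in
Section \ref{sec:pot}. For a finite probability vector $p$, let $\Var_p$
denote variance under $p$.

\begin{lemma}\label{lem:pot}
There is an absolute constant $c\in(0,1]$ with the following property. Let
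$K\ge4$ be a power of two, $c_K=c(\log_2K)^{-4}$, and $\ka_k=2^{-k}/K$ for
$1\le k\le K$. For every $\sH$ there are a nonempty convex set $\Sigma_K$
and measurable functions $z_\sigma,Q_\sigma:\sX\to[0,1]$,
$\sigma\in\Sigma_K$, with $z_\sigma$ affine in $\sigma$, such that:
\bd
\item[1.] If $\sigma=\sum_ip_i\sigma_i$, then
$Q_\sigma\le\sum_ip_iQ_{\sigma_i}-c_K\Var_p(z_{\sigma_i})$ at every $x$.
\item[2.] For each $\sigma$ and $k$ there are $\beta\ge\ka_k$ and
$q\in\co\sH$ such that, for every $A\in\sH$, some $\sigma'\in\Sigma_K$ has
$$
z_{\sigma'}=z_\sigma+\beta(1_A-q),\qquad Q_{\sigma'}\le Q_\sigma+\ka_k^2 .
$$
\ed
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $m\ge1$ let $K_m=2^{2^m}$ and $\lambda_m=(\sqrt2-1)2^{-m/2}$, so that
$\sum_m\lambda_m=1$. For $\sigma=(\sigma^m)\in\prod_m\Sigma_{K_m}$ put
$$
z_\sigma=\sum_m\lambda_m\sqrt{c_{K_m}}\,z_{\sigma^m},\qquad
Q_\sigma=\sum_m\lambda_mQ_{\sigma^m},
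$$
$$
u_\sigma(x,y)=-\xi(y)z_\sigma(x)+Q_\sigma(x)+Q_\sigma(x)^2\in[-1,3].
$$
Let $\sigma=\sum_ip_i\sigma_i$. Part 1 of the lemma and convexity of the
variance give
$0\le Q_\sigma\le\sum_ip_iQ_{\sigma_i}-\Var_p(z_{\sigma_i})$. In particular
$Q_\sigma^2\le\sum_ip_iQ_{\sigma_i}^2-\Var_p(Q_{\sigma_i})$. Therefore
\begin{equation}\label{eqn:strong}
u_\sigma\le\sum_ip_iu_{\sigma_i}-v,\qquad
v:=\Var_p(z_{\sigma_i})+\Var_p(Q_{\sigma_i}).
\end{equation}

The map $\bar L(s_1,s_2)=\bigl(\frac12L_y(s_1)+\frac12L_y(s_2)\bigr)_{y=\pm1}$
has nonsingular derivative at $t=(t_1,t_2)$. On a small ball about $t$ it
has bounded second derivatives and a Lipschitz inverse. For small
$\delta>0$ we may thus define pairs with values in this ball by
$$
f_\sigma(x)=\bar L^{-1}\bigl(\bar L(t)+\delta u_\sigma(x,\cdot)\bigr).
$$
Let $\sF$ be their convex hull. Consider $f=\sum_ip_if_{\sigma_i}\in\sF$ and
$\sigma=\sum_ip_i\sigma_i$. Since
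$$
|f_{\sigma_i}-f_{\sigma_j}|\le C_1\delta
\bigl(|z_{\sigma_i}-z_{\sigma_j}|+|Q_{\sigma_i}-Q_{\sigma_j}|\bigr),
$$
Taylor's theorem at $f(x)$ and (\ref{eqn:strong}) give, in both coordinates,
$$
\bar L(f)\ge\sum_ip_i\bar L(f_{\sigma_i})-C_2\delta^2v
\ge\bar L(f_\sigma)+(\delta-C_2\delta^2)v .
$$
Here $C_1,C_2$ depend only on $L$. Fix $\delta\le1/C_2$. Then
$R_L(f)\ge R_L(f_\sigma)$ for every $P$.

Apply part 2 of the lemma to the coordinate $\sigma^m$, with one of its
scales $\ka$, and leave the other coordinates unchanged. For every
$A\in\sH$ and every $P$,
$$
\Delta_L(f)\ge R_L(f_\sigma)-R_L(f_{\sigma'})
\ge\delta\lambda_m\bigl(\sqrt{c_{K_m}}\,\beta E[\xi(1_A-q)]-3\ka^2\bigr).
$$
Since $q$ does not depend on $A$ or $P$, and $\beta\ge\ka$,
\begin{equation}\label{eqn:list}
\Delta_\a(q)\le\frac1{\sqrt{c_{K_m}}}
\Bigl(\frac{\Delta_L(f)}{\delta\lambda_m\ka}+3\ka\Bigr).
\end{equation}

Given $r\le1/64$, let $m$ be least with $2^{-K_m}/K_m\le\sqrt r$. Then
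$\sqrt r\le1/(2K_m)$. This is clear for $m=1$, and for $m>1$ it follows from
minimality and $2^{-K}/K\le1/(2K^2)$. So one of the scales satisfies
$\sqrt r/2<\ka\le\sqrt r$. Minimality also gives $K_m\le(\log_2(1/r))^2$.
When $\Delta_L(f)\le r$, the right side of (\ref{eqn:list}) is at most a
constant times $\sqrt r\,(\log_2K_m)^{5/2}$.
\end{proof}

The tolerance is used only to select $(m,\ka)$. Without it, $f$ determines
a countable list of candidates, and the best of them satisfies the bound at
the actual value of $\Delta_L(f)$.

\section{Construction of the Potential}
\label{sec:pot}

Fix $K$ as in Lemma \ref{lem:pot}. In this section and the appendix,
$\lesssim$ hides absolute constants. The function $z_\sigma$ will keep mass
$\ka_k$ available for replacement at each scale $k$. If that mass stayed on
the classifier last inserted at scale $k$, the $K$ scales could fluctuate
together and we would lose a factor $K$. We instead spread it over the
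classifiers inserted afterwards, which makes the scales nearly orthogonal.

\subsection{Moving averages}

Fix $A_0\in\sH$. A {\em move} is a pair $(k,A)\in\{1,\dots,K\}\times\sH$,
and its {\em cost} is $\ka_k^2$. A {\em history} is a finite, possibly
empty, sequence of moves $(k_j,A_j)$, $1\le j\le n$. We attach to it times
$s_j$ and window lengths $B_k(j)$, starting from $s_0=0$ and
$B_k(0)=4^{-k}=K^2\ka_k^2$. Let $s_j=s_{j-1}+\mu_j$ and
$$
B_k(j)=\begin{cases}\min(4^{-k},\mu_j),&k=k_j,\\
\min(4^{-k},B_k(j-1)+\mu_j),&k\ne k_j,\end{cases}
$$
where $\mu_j$ is the least number $\ge\ka_{k_j}^2$ for which
\begin{equation}\label{eqn:share}
\sum_k\ka_k^2/B_k(j)\le2 .
\end{equation}
It exists because the sum is continuous in $\mu_j$ and equals $1/K$ for
large $\mu_j$. Note that $\ka_k^2\le B_k(j)\le4^{-k}$, and that
$s_j-B_k(j)$ is nondecreasing in $j$.

The elapsed time is controlled by the cost. Let
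$\Phi_j=\sum_k\ka_k^2\log(4^{-k}/B_k(j))$, which lies in $[0,1]$. With the
trial value $\mu_j=\ka_{k_j}^2$ we would have
$\Phi_j\le\Phi_{j-1}+2\ka_{k_j}^2\log K$. As long as (\ref{eqn:share})
fails, increasing $\mu_j$ decreases $\Phi_j$ at rate at least one, since the
windows at their maximal length contribute at most $1/K$ to the sum. Hence
$\mu_j\le(1+2\log K)\ka_{k_j}^2+\Phi_{j-1}-\Phi_j$, and for $j_0\le n$,
\begin{equation}\label{eqn:clock}
s_n-s_{j_0}\le1+(1+2\log K)\sum_{j>j_0}\ka_{k_j}^2 .
\end{equation}

For $x\in\sX$ let $h(b)=1_{A_j}(x)$ when $b\in(s_{j-1},s_j]$, and
$h(b)=1_{A_0}(x)$ when $b\le0$. Define
\begin{equation}\label{eqn:z}
z_j(x)=\sum_k\frac{\ka_k}{B_k(j)}\int_{s_j-B_k(j)}^{s_j}h(b)\,db\in[0,1].
\end{equation}
This integrates $h$ against a density of constant total mass $\sum_k\ka_k$.
At move $j$, the density does not increase anywhere on $(-\infty,s_{j-1}]$,
and it puts mass $\beta\ge\ka_{k_j}$ on $(s_{j-1},s_j]$. Consequently
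\begin{equation}\label{eqn:move}
z_j=z_{j-1}+\beta(1_{A_j}-q),\qquad q\in\co\sH,
\end{equation}
where neither $\beta$ nor $q$ depends on $A_j$.

\subsection{Proof of Lemma \ref{lem:pot}}

Let $\Sigma_K$ be the set of finitely supported distributions on histories,
which we call states. Let $z_\sigma$ be the mean under $\sigma$ of the final
value of (\ref{eqn:z}). A move acts on a state by being appended to each of
its histories.

A {\em derivation} of $\sigma$ is a finite tree of states with root
$\sigma$. Each internal node is either a convex combination of its children
with positive weights, or the result of applying a move to its only child.
The leaves are arbitrary. Walk from the root to a leaf, choosing children
according to the weights. Let $\mathcal C$ be the expected total cost of the
moves encountered. Let $\mathcal V(x)$ be the expected sum of the squared
changes of $z(x)$ over the steps taken at convex combinations. We claim that
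\begin{equation}\label{eqn:qv}
\mathcal V(x)\lesssim(\log K)^4(1+\mathcal C).
\end{equation}

Fix $x$, and let $\tau$ be the number of moves encountered. Draw a history
from the state at the leaf, and append these $\tau$ moves in order from the
leaf to the root. Let $n$ be the length of the result. For $0\le i\le\tau$
let $Z_i=z_{n-i}(x)$, and let $d_i$ be the total change of $z(x)$ along the
walk after its $i$th move and before the next. Put $Z_i=d_i=0$ for $i>\tau$.
Let $\mathcal G_i$ be generated by the walk up to the node of its $(i+1)$st
move, or up to the leaf if there is none, and let $\mathcal G_{-1}$ be
trivial. Given the walk up to a node, the history truncated at that node is
distributed according to the node's state. Thus
$$
d_i=E[Z_i|\mathcal G_i]-E[Z_i|\mathcal G_{i-1}].
$$
The changes at convex combinations have conditional mean zero, so
$$
\mathcal V=\sum_iEd_i^2=E\sum_iZ_id_i .
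$$

Let $W^2$ be the largest value of $\sum_I(\sum_{i\in I}d_i)^2$ over families
of disjoint intervals $I$, each with at most $\ka_K^{-2}$ indices. Lemma
\ref{lem:path} in the appendix, with $j_0=n-\tau$, gives for every outcome
$$
\Bigl|\sum_iZ_id_i\Bigr|\lesssim(\log K)\sqrt{1+s_n-s_{n-\tau}}\;W .
$$
Each move costs at least $\ka_K^2$, so Lemma \ref{lem:mart} gives
$EW^2\lesssim\mathcal V\log K+1+\mathcal C$. By (\ref{eqn:clock}) and the
Cauchy--Schwarz inequality,
$$
\mathcal V^2\lesssim(\log K)^3(1+\mathcal C)
(\mathcal V\log K+1+\mathcal C),
$$
which implies (\ref{eqn:qv}).

Now define
$$
Q_\sigma(x)=\inf\bigl(1+\mathcal C-c_K\mathcal V(x)\bigr),
$$
the infimum being over derivations of $\sigma$. The one-node derivation
gives $Q_\sigma\le1$, and (\ref{eqn:qv}) gives $Q_\sigma\ge0$ if $c$ is
small enough. The value depends on $x$ only through the indicators of $A_0$
and of the finitely many sets occurring in $\sigma$, so $Q_\sigma$ is
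measurable. Joining derivations of the $\sigma_i$ under a new root proves
part 1. For part 2, let $\sigma'$ result from the move $(k,A)$. Averaging
(\ref{eqn:move}) over $\sigma$ gives the formula for $z_{\sigma'}$, and
adding a root to a derivation of $\sigma$ gives the bound on $Q_{\sigma'}$.
\qed

\section{Lower Bounds}
\label{sec:low}

\subsection{One decision function is not enough}

\begin{thm}\label{thm:one}
Let $L$ be regular. Suppose some labeling of three points is not realized by
$\sH$, while the three labelings that differ from it at one point are
realized. Then every convex class $\sF$ of single decision functions has
$\inf_{r>0}\theta_\sF(r)>0$.
\end{thm}

The hypothesis holds for halfspaces, with the labeling $(1,-1,1)$ of three
collinear points. The class $\sF$ need not be bounded.

\begin{proof}
Suppose the infimum is zero. Consider distributions on the three points that
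give positive mass to all six pairs $(x,y)$. For each such $P$, the $L$-risk
is strictly convex and coercive on $\reals^3$. It has a unique minimizer
$g(P)$ on the closure of the restriction of $\sF$ to these points. If
finitely many distributions have the same minimizer, some $f\in\sF$ has
arbitrarily small $L$-regret under all of them. As there are only finitely
many labelings, these distributions share an optimal classifier in $\sH$.

We claim that if two optimal classifiers for $P$ disagree at $x$, then
$t:=g(P)(x)$ is zero. Add $sL_{-1}'(t)$ to the mass of $(x,1)$ and
$-sL_1'(t)$ to the mass of $(x,-1)$, for small $s$ of either sign. The
gradient of the $L$-risk at $g(P)$ is unchanged, so after normalization the
minimizer is unchanged. On the other hand, $E[\xi1_{\{X=x\}}]$ changes by
$sG'(t)$. If $t\ne0$, then for one sign of $s$ all optimal classifiers
contain $x$, and for the other sign none does. This contradicts the
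preceding paragraph.

Set $\eta=\a\pm e$ according to the missing labeling, with $e>0$ small. The
optimal classifiers are those that depart from that labeling on the least
mass. Let $P_0$ weight the points equally. The three neighboring labelings
are optimal, so $g(P_0)=0$. Let $P_j$ give mass $\frac12$ to point $j$ and
$\frac14$ to each of the others. Two neighbors are optimal, and they
disagree at both points other than $j$. So $g(P_j)$ vanishes off $j$. For
such a vector $g$, the difference $R_L(g)-R_L(0)$ under $P_j$ is $\frac32$
times the difference under $P_0$, which is nonnegative. Hence $g(P_j)=0$ for
$j=1,2,3$. But each classifier departs from the missing labeling at some
point $j$, and is then not optimal for $P_j$. This is a contradiction.
\end{proof}

\subsection{The iterated logarithm is necessary}

We use classifiers that read one of countably many binary features.

\begin{thm}\label{thm:lil}
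Let $L$ be regular, let $\sX$ be the set of binary sequences with finitely
many ones, and let $\sH$ consist of the sets $\{x:x_i=1\}$, $i\ge1$. Every
bounded convex class $\sF$ of vector decision functions satisfies
$$
\limsup_{r\to0}\frac{\theta_\sF(r)}{\sqrt{r\log\log(1/r)}}>0 .
$$
\end{thm}

\begin{proof}
Fix a large integer $K$, and take $a_1,\dots,a_n$ and $r_K$ from Lemma
\ref{lem:sched}. Put $\Lambda=1+\sup_{r\ge r_K}\theta_\sF(r)^2/r$. We will
show that $\Lambda\ge c'\log K$, with $c'>0$ independent of $K$. This
suffices: for large $K$, some $r\ge r_K$ then has
$\theta_\sF(r)^2\ge\frac12c'r\log K$. These $r$ tend to zero because
$\theta_\sF\le1$, and $\log\log(1/r_K)=O(\log K)$.

{\em A set of loss vectors.} Let $d=2^{n+1}$, and choose $N>d$ with
$d/(N-d)\le r_K$. Let $Z$ be the set of $x$ having at most $d$ ones, all
among the first $N$ coordinates. We use only distributions with $X\in Z$ and
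$Y=1$. Put $\ell_f(x)=\sum_i\pi_iL_1(f_i(x))$, and let $S_0$ be the closure
of the set of $u\in\reals^Z$ that dominate some $\ell_f$. There are positive
constants $M,\nu$ and $c\le1$, independent of $K$, such that the following
hold for $S=S_0$, with $\lambda=c/\sqrt\Lambda$.
\bd
\item[(a)] $S$ is convex and closed under increasing coordinates. It
contains the constant $M$, and its members are nonnegative.
\item[(b)] If $u,v\in S$, then
$-\nu^{-1}\log(\frac12e^{-\nu u}+\frac12e^{-\nu v})\in S$.
\item[(c)] For each $u\in S$ and $t\le n$ there is
$q(x)=\sum_{i\le N}q_ix_i$, with $q_i\ge0$ and $\sum q_i\le1$, such that
$u-\lambda a_t(x_i-q(x))+a_t^2\in S$ for all $i\le N$.
\ed
Property (a) follows from convexity and boundedness. For (b), choose $\nu$
with $L_1''\ge\nu(L_1')^2$ on an interval containing all values of members
of $\sF$. Then $e^{-\nu L_1}$ is concave there, and by H\"older's inequality
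its weighted geometric mean $e^{-\nu\ell_f(x)}$ is concave in $f$. For (c),
separation shows that $u\in S_0$ if and only if $E[u(X)]\ge\inf_\sF R_L$ for
all our distributions. Since $(1-\a)E[X_i-q(X)]\le\Delta_\a(q)$, Lemma
\ref{lem:chain} with $r=a_t^2$ proves (c) when $u\ge\ell_f$. Compactness of
the set of $q$ extends it to the closure.

Permutations of the $N$ coordinates carry $S_0$ to sets with the same three
properties. Let $S$ be the Minkowski average of these $N!$ sets. It is
permutation invariant and satisfies (a)--(c), where (b) again uses
H\"older's inequality. Suppose $u\in S$ depends only on a set $T$ of at most
$d$ coordinates. We may average the $q$ in (c) over the permutations that
fix each element of $T$. The coordinates outside $T$ then contribute at most
$d/(N-d)\le a_t^2$ to $q(x)$. So $q$ may be taken to be supported on $T$, if
the term $a_t^2$ in (c) is replaced by $2a_t^2$.

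{\em A tree.} Start from $u_0=M$. Given $u_{t-1}$, apply this form of (c)
with an unused coordinate $i$, copy the result onto a disjoint set of
coordinates, and combine the two copies by (b). This defines $u_t\in S$.
The function $u_n$ uses fewer than $d$ coordinates, which form a binary
forest. Those introduced at stage $t$ are indexed by
$(\omega_t,\dots,\omega_n)$, where $\omega_s=\pm1$ selects the copy made at
stage $s$. Denote them by $x_{t,\omega}$. The corresponding copy
$q_{t,\omega}$ of $q$ is supported on coordinates $x_{t',\omega'}$ with
$t'<t$ and $\omega'_s=\omega_s$ for $s\ge t$. Let $p_{t,t'}$ be its total
weight on stage $t'$. Since $u_n\ge0$ and $\sum a_t^2=1$, for uniform
$\omega\in\{-1,1\}^n$ we have
$$
E_\omega\exp\Bigl(\nu\lambda\sum_ta_t
\bigl(x_{t,\omega}-q_{t,\omega}(x)\bigr)\Bigr)\le e^{\nu(M+2)},
\qquad x\in Z.
$$
Let $h$ assign signs to the coordinates of the forest, and set
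$U_h=\sum_ta_t(h_{t,\omega}-q_{t,\omega}(h))$. For $x=(1\pm h)/2$, the sum
in the exponent is at least $\pm U_h/2$. Therefore
$E_\omega\cosh(\nu\lambda U_h/2)\le e^{\nu(M+2)}$, and
\begin{equation}\label{eqn:mom}
E_\omega U_h^2\le C\Lambda\quad\text{for every }h,
\end{equation}
with $C$ independent of $K$.

{\em Choice of signs.} For $t\le s$ put
$w_t(s)=a_t-\sum_{t<t''\le s}a_{t''}p_{t'',t}$. Because
$\sum_tp_{t'',t}\le1$, we have $\sum_{t=j}^sw_t(s)\ge a_j$ for $j\le s$. Let
$g$ be the unit vector provided by Lemma \ref{lem:sched}, and set
$$
\varphi_t(\omega)=\sign\sum_{s\ge t}g_sw_t(s)\omega_s,\qquad
\hat\varphi_t(s)=E_\omega[\varphi_t(\omega)\omega_s],
$$
with $\sign(0)=-1$. For an independent uniform sign vector $\zeta$, let
$h_{t,\omega}=\varphi_t(\omega\zeta)$, the product being coordinatewise, and
let $\chi=\sum_sg_s\omega_s\zeta_s$. Averaging first over $\zeta$ and then
over $\omega_1,\dots,\omega_{t-1}$ gives
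$$
E[\chi h_{t,\omega}]=\sum_{s\ge t}g_s\hat\varphi_t(s),\qquad
E[\chi q_{t,\omega}(h)]=\sum_{t'<t}p_{t,t'}\sum_{s\ge t}g_s\hat\varphi_{t'}(s).
$$
By Khintchine's inequality,
\begin{align*}
E[\chi U_h]&=\sum_t\sum_{s\ge t}g_sw_t(s)\hat\varphi_t(s)
=\sum_tE\Bigl|\sum_{s\ge t}g_sw_t(s)\omega_s\Bigr|\\
&\ge\frac1{\sqrt3}\sum_t\Bigl(\sum_{s\ge t}g_s^2w_t(s)^2\Bigr)^{1/2}
\gtrsim\sqrt{\log K}.
\end{align*}
Since $E\chi^2=1$, (\ref{eqn:mom}) now yields $\Lambda\ge c'\log K$.
\end{proof}

\section{Uneven Margin Losses}
\label{sec:uml}

For $\gamma>0$ consider the losses of \citet{scott10},
$$
L_1(t)=(1-\a)\phi(t),\qquad L_{-1}(t)=\frac\a\gamma\,\phi(-\gamma t).
$$
They are $\a$-CC when $\phi$ is convex and $\phi'(0)<0$.

\subsection{Uneven hinge loss}

For $\phi(t)=(1-t)_+$, we have $G=0$ and $D'=1$ on $(-1/\gamma,1)$. Take
$t_-=-1/\gamma$ and $t_+=1$ in Theorem \ref{thm:hull}. The resulting class
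is convex, and for every $\sH$,
$$
\Delta_\a(q_f)\le\frac\gamma{1+\gamma}\,\Delta_L(f).
$$
Thus the curvature assumption in Section \ref{sec:low} cannot be dropped.

\subsection{Uneven squared error, exponential and logistic losses}

These losses are regular, with $D'(0)=|\phi'(0)|$ and
$G''(0)=\a(1-\a)(1+\gamma)\phi''(0)$. With a class that depends on $r$,
(\ref{eqn:half}) gives
$$
\theta_\sF(r)\le(c_\phi+o(1))\sqrt{\a(1-\a)(1+\gamma)r},
$$
where $c_\phi=\frac12$ for $\phi(t)=(1-t)^2$, and $c_\phi=1/\sqrt2$ for
$e^{-t}$ and for $\log(1+e^{-t})$. With a fixed convex class, Theorems
\ref{thm:main}, \ref{thm:one} and \ref{thm:lil} all apply, for every
$\gamma$.

\subsection{Uneven sigmoid loss}

For $\phi(t)=1/(1+e^t)$ and $\gamma\ne1$, the ratio $L_1'/L_{-1}'$ is not
constant, so Theorem \ref{thm:main} applies. No relation between $\a$ and
$\gamma$ is needed, because the cost enters through $\sF$ and the rounding
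rule.

\section{Discussion}
\label{sec:disc}

The square-root guarantee that (\ref{eqn:scott}) provides for smooth losses
extends to every class of classifiers, with no gap term. If one bounded
convex class must serve all tolerances, the price is a second decision
function and a power of $\log\log(1/r)$.

Several questions remain. We do not know the exact power. The class in
Theorem \ref{thm:lil} has infinite VC dimension, and the iterated logarithm
may be avoidable for smaller classes. Our rounding rule is randomized and
uses the tolerance, whereas (\ref{eqn:scott}) uses the sign. Finally, like
(\ref{eqn:scott}), our results concern population risks. We have not bounded
the statistical complexity of the class in Theorem \ref{thm:main}, and its
convexity does not by itself provide an efficient algorithm.

\appendix

\section{Lemmas}

For a finite sequence $(d_j)$ and an interval $I$ of indices, write
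$d(I)=\sum_{j\in I}d_j$. Given an integer $n_0$, call $I$ {\em short} if it
has at most $n_0$ elements. For a set $E$ of indices, let $V(E)^2$ be the
maximum of $\sum_Id(I)^2$ over families of disjoint short intervals
contained in $E$. Let $W$ be the value of $V$ on the set of all indices.
Clearly $V^2$ is superadditive on disjoint sets. We will also use the fact
that a finite family of intervals covering each point at most $p$ times can
be split into $p$ disjoint families.

\begin{lemma}\label{lem:path}
Fix a history of length $n$, a point $x$, and real numbers
$d_{j_0},\dots,d_n$. With $n_0=\ka_K^{-2}$ and $T=s_n-s_{j_0}$,
$$
\Bigl|\sum_{j=j_0}^nz_j(x)d_j\Bigr|\lesssim(\log K)\sqrt{1+T}\;W.
$$
\end{lemma}

\begin{proof}
Consecutive times differ by at least $\ka_K^2$. Hence the indices whose
times lie in a cell of length at most $\frac14$ form a short interval. Let
$i_*=2\log_2K$. For $0\le i\le i_*$, let $e^i_{k,j}$ be the uniform
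probability density on $(s_j-B^i_k(j),s_j]$, where
$B^i_k(j)=\max(B_k(j),2^i\ka_k^2)$. Both endpoints of this window are
nondecreasing in $j$. Since $B_k^0=B_k$ and $B_k^{i_*}=4^{-k}$,
\begin{equation}\label{eqn:tele}
z_j=\sum_k\ka_k\langle h,e^{i_*}_{k,j}\rangle
+\sum_{i=1}^{i_*}\sum_k\ka_k\langle h,e^{i-1}_{k,j}-e^i_{k,j}\rangle .
\end{equation}

For the $k$th term of the first sum, cover $[s_{j_0},s_n]$ by at most
$1+4^kT$ disjoint cells of length $4^{-k}$. On the indices $J$ of one cell,
$\langle h,e^{i_*}_{k,j}\rangle$ lies in $[0,1]$ and has total variation at
most one. Summation by parts bounds its pairing with $(d_j)$ by $2V(J)$. The
first sum therefore contributes at most
$\sum_k2\ka_k\sqrt{1+4^kT}\,W\lesssim\sqrt{1+T}\,W$.

Now fix $i\ge1$. Put $\ell_k=2^i\ka_k^2$, $E_k=\{j:B_k(j)<\ell_k\}$, and
$$
\Gamma_k=\ka_k\sum_{j\in E_k}(e^{i-1}_{k,j}-e^i_{k,j})d_j,\qquad
b_k=\frac{\ka_kV(E_k)}{\sqrt{\ell_k}}=2^{-i/2}V(E_k).
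$$
Outside $E_k$ the two densities coincide. By (\ref{eqn:share}), each index
lies in at most $2^{i+1}$ of the sets $E_k$. Hence $\sum_kb_k^2\le2W^2$.

Cut the time axis into half-open cells of length $\ell_k/2$. Split the
indices of each cell just before its first and second moves of scale $k$. On
each of the first two parts $B_k$ is nondecreasing, and on the third
$B_k<\ell_k/2$. Thus $E_k$ is partitioned into intervals $J$, at most three
per cell, on which $B_k^{i-1}$ and $B_k^i$ are nondecreasing and lie in
$[\ell_k/2,\ell_k]$. Write $\Gamma_k=\sum_Jg_J$ accordingly. Each $g_J$ has
integral zero and is supported on an interval $U_J$ of length $3\ell_k/2$,
and these intervals have bounded overlap.

For a function $g$ on $\reals$, let $[g]^2$ be the supremum of
$\sum_m(g(y_{m+1})-g(y_m))^2$ over increasing finite sequences $(y_m)$. For
either of the two window lengths $B(j)$, the corresponding part of $g_J(y)$
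is, up to sign,
$$
\ka_k\sum_{j\in J}\frac{d_j}{B(j)}
\bigl(1_{\{s_j-B(j)<y\}}-1_{\{s_j<y\}}\bigr).
$$
This is a difference of two partial sums whose lengths are nondecreasing in
$y$. Summation by parts gives $|\sum_{j\in I}d_j/B(j)|\le2V(I)/\ell_k$ for
every interval $I\subset J$. Therefore
$$
\|g_J\|_\infty\le[g_J]\lesssim\ka_kV(J)/\ell_k .
$$
Only boundedly many $g_J$ are nonzero at any point, so
$\|\Gamma_k\|_2\lesssim b_k$ and $[\Gamma_k]\lesssim b_k/\sqrt{\ell_k}$.

For $k'>k$, expand $\Gamma_{k'}$ into its pieces $g_J$. Since they have
integral zero,
$$
|\langle\Gamma_k,\Gamma_{k'}\rangle|
\le\sum_J\|g_J\|_1\operatorname{osc}_{U_J}\Gamma_k
\lesssim\ka_{k'}V(E_{k'})\,[\Gamma_k]
\lesssim2^{-(k'-k)}b_kb_{k'} .
$$
It follows that $\|\sum_k\Gamma_k\|_2^2\lesssim\sum_kb_k^2\lesssim W^2$.
This function is supported on an interval of length $1+T$, and $0\le h\le1$.
So each of the $i_*$ remaining terms of (\ref{eqn:tele}) contributes
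$\lesssim\sqrt{1+T}\,W$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $d_0,d_1,\dots$ be a finite martingale difference sequence with
$|d_j|\le1$ and $d_j=0$ for $j>\tau$. Let $n_0\ge16$ and
$\mathcal V=\sum_jEd_j^2$. Then
$$
EW^2\lesssim\mathcal V\log\log n_0+E(\tau+1)/n_0 .
$$
\end{lemma}

\begin{proof}
Let $N_j=d_0+\dots+d_j$, $v_j=d_j^2+E[d_j^2|\mathcal G_{j-1}]$, and
$A=64+32\log\log n_0$. In a disjoint family, the intervals with
$d(I)^2\le1/n_0$ contribute at most $(\tau+1)/n_0$. Those with
$d(I)^2\le Av(I)$ contribute at most $A\sum_jv_j$, whose mean is
$2A\mathcal V$. Every other short interval satisfies
\begin{equation}\label{eqn:fast}
\lambda<|d(I)|\le2\lambda,\qquad v(I)<4\lambda^2/A
\end{equation}
for one of $O(\log n_0)$ fixed powers of two $\lambda$.

Fix $\lambda$. Let $T_0=-1$, $N_{-1}=0$, and let $T_{m+1}$ be the first
$j>T_m$ with $|N_j-N_{T_m}|>\lambda/8$. By orthogonality, the expected
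number of finite $T_m$ with $m\ge1$ is at most $64\mathcal V/\lambda^2$.
Suppose $I=(j',j'']$ satisfies (\ref{eqn:fast}). Its steps have size at most
$\lambda/4$, and $N$ stays within $\lambda/4$ of $N_{j'}$ before the first
$T_m>j'$. Thus $T_m\in I$ and $|N_{j''}-N_{T_m}|>\lambda/2$, while
$v((T_m,j''])<4\lambda^2/A$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that
$\exp(sN_j-\frac12s^2\sum_{i\le j}v_i)$ is a supermartingale for every real
$s$. Apply the maximal inequality from time $T_m$, with
$s=\pm A/(8\lambda)$. The conditional probability that such a $j''$ exists
is at most $2e^{-A/32}$. Disjoint intervals contain distinct $T_m$, so the
largest contribution of intervals satisfying (\ref{eqn:fast}) has mean at
most $512e^{-A/32}\mathcal V$. Summing over $\lambda$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $L$ be continuous and $\sF$ bounded, and suppose
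$\theta_\sF(s)<\sqrt{\Lambda s}$ for all $s\ge r$. For every $f\in\sF$ there
is $q\in\co\sH$ such that, for all $P$,
$$
\Delta_\a(q)\lesssim\sqrt{\Lambda/r}\;(\Delta_L(f)+r).
$$
\end{lemma}

\begin{proof}
Write $e(P)$ for $\Delta_L(f)$ under $P$, which is convex in $P$. Let
$r'=r+\inf_Pe(P)$ and fix $P^\circ$ with $e(P^\circ)\le r'$. Choose $q$
whose regret $\rho(P)$ is at most $\sqrt{2\Lambda r'}$ whenever
$e(P)\le2r'$.

Given $P$, let $J\ge0$ be the least integer with $e(P)\le2^Jr'$, and put
$P_j=P^\circ+2^{j-J}(P-P^\circ)$ for $0\le j\le J$. Then
$e(P_j)\le2^{j+1}r'$, so $\rho(P_0)\le\sqrt{2\Lambda r'}$. Since $P_{j-1}$
is the midpoint of $P^\circ$ and $P_j$, the number
$\rho(P^\circ)+\rho(P_j)-2\rho(P_{j-1})$ does not depend on $q$. Evaluating
it at a rounding of $f$ for tolerance $2^{j+1}r'$ gives
$$
\rho(P_j)\le2\rho(P_{j-1})+2\sqrt{2^{j+1}\Lambda r'} .
$$
Hence $\rho(P)\lesssim2^J\sqrt{\Lambda r'}$. Finally
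$2^Jr'\le r'+2e(P)\le r+3e(P)$ and $r'\ge r$.
\end{proof}

\begin{lemma}\label{lem:sched}
For each integer $K\ge4$ there are positive $a_1,\dots,a_n$ with
$\sum a_t^2=1$ and $\min a_t^2=r_K:=K^{-2K}/(K+1)$ that have the following
property. If real numbers $w_t(s)$ satisfy $\sum_{t=j}^sw_t(s)\ge a_j$ for
all $j\le s\le n$, then some unit vector $g\in\reals^n$ has
$$
\sum_t\Bigl(\sum_{s\ge t}g_s^2w_t(s)^2\Bigr)^{1/2}\gtrsim\sqrt{\log K}.
$$
\end{lemma}

\begin{proof}
Let $m=K^2$. A block of level $0$ is the single entry $1$. A block of level
$k$ is the entry $m^{k/2}$ followed by $m$ blocks of level $k-1$. Let
$(a_t)$ be the block of level $K$. Its squares sum to $(K+1)m^K$, and we
normalize at the end.

Give the positions positive weights $\mu_t$. If position $s$ lies in a block
of level $k$, let $M_k(s)$ be the total weight from the start of that block
through $s$. Put $e(s)=\sum_km^k/M_k(s)$, summing over these levels. We first
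show that
\begin{equation}\label{eqn:hardy}
\sum_{t\le s}w_t(s)^2/\mu_t\ge e(s)/4 .
\end{equation}
Consider the piecewise linear path that starts at zero and has increment
$w_t(s)$ over a time $\mu_t$, for $t=s,s-1,\dots,1$ in turn. The left side
of (\ref{eqn:hardy}) is the integral of its squared slope. By time $M_k(s)$
it has reached $m^{k/2}$. The interval between its first visits to
$m^{k/2}/2$ and to $m^{k/2}$ therefore contributes at least
$m^k/(4M_k(s))$. These intervals do not overlap, which proves
(\ref{eqn:hardy}).

For a block of level $k$ taken alone, let $m^kv_k$ be the infimum of the
total weight subject to $e(s)\le1$ for all $s$. Then $v_0=1$. For $k\ge1$,
take feasible weights, write $v=v_{k-1}$, and let $m^kb_i$ be the weight of
the first entry and the first $i$ sub-blocks. We have $b_0\ge1$. Within the
$i$th sub-block the top term of $e(s)$ is at least $1/b_i$, so the others
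sum to at most $1-1/b_i$. By scaling,
$$
b_i-b_{i-1}\ge\frac vm\cdot\frac1{1-1/b_i}\ge\frac vm\Bigl(1+\frac1{b_i}\Bigr).
$$
In particular $v_k\ge v_{k-1}+1$, so $v\ge k$. With $y=b_m-v$, we also get
$b_i\le y+iv/m$. If $v\le m$, then
$$
y\ge\sum_{i=1}^m\frac{v/m}{y+iv/m}\ge\log\frac{y+v}{y+1}\ge\log v-y ,
$$
and so $v_k\ge v_{k-1}+\frac12\log k$. We conclude that
$v_K\ge\min(K^2,\frac12\log K!)\gtrsim K\log K$.

By scaling and (\ref{eqn:hardy}), all weights with $\sum\mu_t=1$ satisfy
$$
\max_s\sum_{t\le s}w_t(s)^2/\mu_t\gtrsim m^KK\log K.
$$
The function $\sum_sp_s\sum_{t\le s}w_t(s)^2/\mu_t$ is convex in $\mu$ and
linear in the probability vector $p$. By the minimax theorem, one $p$ gives
the same lower bound for all $\mu$. For that $p$, the infimum over $\mu$
equals $\bigl(\sum_t(\sum_{s\ge t}p_sw_t(s)^2)^{1/2}\bigr)^2$. Take
$g_s=\sqrt{p_s}$, and divide $a$ and $w$ by $\sqrt{(K+1)m^K}$.
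\end{proof}

\end{document}
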